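# How Much Layer Norm Blowup Do Sensitive Functions Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with bounded weights can compute a sensitive function only if layer norm divides by small numbers. Hahn and Rofin (2024) called the resulting amplification *blowup* and showed that it grows with the input length $n$ for PARITY. We determine how much blowup is needed, up to logarithmic factors, at every fixed width and depth and for arbitrary bounded positional encodings. First, the mean squared blowup is at least the cube of the average sensitivity. This is attained for all sensitivities between $\sqrt n$ and $n$. Second, computing PARITY on all but a fraction $\eta$ of the inputs requires blowup $n^{3/2}\sqrt{\log(1/\eta)}$, which two layers attain. PARITY thus costs $n^{3/2}$ on most inputs and $n^2$ on all inputs. Both exponents are beyond the reach of Lipschitzness bounds. The proofs track a second-order quantity through the network and show that layer norm amplifies it only linearly.

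## 1 Introduction

Under soft attention with bounded logits, one input bit moves an attention average by only $O(1/n)$ (Hahn, 2020). A transformer whose output reacts to that bit must amplify the change. Chiang and Cholak (2022) showed that layer norm can do this. Hahn and Rofin (2024) measured the amplification by the product of the largest normalization factors in each layer, and used it to prove that sensitive functions lie in sharp minima. Their argument only needs a lower bound on this blowup. We ask for its true order.

**Existing bounds leave a polynomial gap.** Write $as_n(T)$ for the average sensitivity of a transformer $T$, and $x^{\oplus i}$ for $x$ with bit $i$ flipped.

**Fact 1 (Existing lower bounds).** *For fixed parameters, Hahn and Rofin (2024, Corollary 5) prove*
$$C\cdot \mathbb E[\mathrm{Blowup}(x)^2]\ \ge\ \frac{as_n(T)}{\sqrt{n\log n}}-\frac Hn .$$
*Kövér et al. (2026), adapting their argument, bound the effect of flipping a bit other than the readout position by $C\,\mathrm{Blowup}(x)\,\mathrm{Blowup}(x^{\oplus i})/n$.*

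**Fact 2 (Existing construction).** *The two-layer transformer of Chiang and Cholak (2022) computes PARITY with a logit of order $n^{-2}$, which layer norm can rescale to constant size.*

Improving the Lipschitz estimates cannot close this gap. A gain of $n$ already turns a change of $1/n$ into a constant, so such estimates never certify a gain above $n$. Other lower bounds for PARITY allow arbitrary weights but concern a single layer (Kozachinskiy et al., 2026; Hsu, 2026).

We close the gap. The last column below is tight up to logarithmic factors.

| Task | Quantity | From Fact 1 | This paper |
|---|---|---|---|
| MAJORITY | $\mathbb E[\mathrm{Blowup}^2]$ | $\Omega(n^{1/2})$ | $n^{3/2}$ |
| PARITY on 99% of inputs | $\mathbb E[\mathrm{Blowup}^2]$ | $\Omega(n)$ | $n^{3}$ |
| PARITY on all inputs | $\max_x \mathrm{Blowup}$ | $\Omega(n^{1/2})$ | $n^{2}$ |

**Blowup pays for second differences.** As a function of the fraction of ones, PARITY has slope of order $n$, and this slope changes sign about $n$ times. We show that a transformer pays for every change.

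The closest precedents concern ReLU networks. Ardeshir et al. (2023) use the variation of the slope to find the norm that a two-layer ridge function needs for PARITY. Nakhleh and Nowak (2026) show that large second-order variation along a line requires large norm at any depth. Our basic tool is the discrete form of Kato's inequality (Kato, 1972), whose one-dimensional counterpart is classical (Bourdaud and Meyer, 1991). Transformers pose two further difficulties. Layer norm is singular, and positional encodings prevent a reduction to one variable.

## 2 Model of Transformers

We use the encoder model of Hahn and Rofin (2024), with width $d$, $H$ heads and $L$ layers. Inputs are $x\in\{\pm1\}^n$ with $n\ge3$, and $y_i^{(0)}=e(x_i)+p_i$. Layer $k$ computes
$$
Y_i^{(k)}=f_k^{MLP}\Big(y_i^{(k-1)}+\sum_{h=1}^H\sum_{j=1}^n\hat a^{(k,h)}_{ij}V_{k,h}\,y_j^{(k-1)}\Big),
$$
where $\hat a^{(k,h)}_{ij}$ is the softmax over $j$ of $(K_{k,h}y_j^{(k-1)})^TQ_{k,h}y_i^{(k-1)}$. The MLP has any number of hidden units:
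$$f_k^{MLP}(z)=z+c_0+\sum_t w_t^{out}\,\mathrm{ReLU}(\langle w_t^{in},z\rangle+c_t).$$
Let $P$ subtract from a vector the mean of its entries, and let $r(Y)=\sqrt{\|PY\|^2/d+\epsilon}$ with $\epsilon\ge0$. Layer norm sets
$$
N_i^{(k)}=1/r(Y_i^{(k)}),\qquad y_i^{(k)}=N_i^{(k)}\,PY_i^{(k)}.
$$
If $r=0$, we set $N_i^{(k)}=\infty$ and $y_i^{(k)}=0$. The output is $T(x)=v_{out}^Ty_n^{(L)}$. All parameters and encodings may depend on $n$.

Three quantities summarize the parameters. Let $R\ge\sqrt d$ bound $\|v_{out}\|$ and all $\|e(\pm1)+p_i\|$. Let $A=\max_{k,h}\|K_{k,h}^TQ_{k,h}\|$. Let $W=\prod_k W_k$, where, with the weights of layer $k$,
$$
W_k=\Big(1+\sum_h\|V_{k,h}\|\Big)\Big(1+\sum_t\|w^{out}_t\|\,\|w^{in}_t\|\Big).
$$
Throughout, $C$ denotes a quantity between $1$ and $\exp(c(1+A))$, where $c$ depends only on $d,H,L,R$. Its value may change from line to line. Norms are Euclidean or spectral, and logarithms are natural.

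## 3 Sensitivity and Blowup

Expectations over $x$ are uniform unless stated otherwise. Sensitivity and average sensitivity are
$$
s(x,f)=\frac14\sum_{i=1}^n|f(x)-f(x^{\oplus i})|^2,\qquad as_n(f)=\mathbb E[s(x,f)].
$$
Blowup is defined exactly as by Hahn and Rofin:
$$
\tau^{(k)}(x)=\max_i\big(1+N_i^{(k)}(x)\big),\qquad \mathrm{Blowup}(x)=\prod_{k=1}^L\tau^{(k)}(x).
$$

**Example Functions.** Let $\kappa(x)$ count the entries equal to $-1$. A symmetric function $f$ with values $\pm1$ depends only on $\kappa$. Its *change points* are the half-integers $t$ with $f(t-\frac12)\ne f(t+\frac12)$. Each contributes $n\binom{n-1}{t-1/2}2^{1-n}$ to $as_n(f)$, which is $\Theta(\sqrt n)$ when $|t-n/2|\le\sqrt n$. MAJORITY has one change point. PARITY, $\chi(x)=(-1)^{\kappa(x)}$, has $n$.

## 4 A Cube Law for Sensitive Functions

Our first theorem limits the total sensitivity of the inputs on which the blowup is small. It assumes nothing about the blowup on their neighbors.

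**Theorem 3 (Sensitivity at Bounded Blowup).** *For every $B\ge2$,*
$$
\mathbb E\big[s(x,T)\,\mathbf 1\{\mathrm{Blowup}(x)\le B\}\big]\ \le\ C\Big(1+\frac{W\,B\,(\log B)^{L-1}}{\sqrt n}\Big).
$$

**Corollary 4 (First Main Result).** *Every transformer satisfies*
$$
C\,W^2\cdot\mathbb E[\mathrm{Blowup}(x)^2]\ \ge\ \frac{as_n(T)^3}{(\log n)^{2L-2}} .
$$

The proofs are in Appendix A. They follow the *drift* of each activation $f$, namely $\mathbb E\|\sum_i(f(x^{\oplus i})-f(x))\|$. The sum is inside the norm, so different bits can cancel. A plain average of the input has drift of order $n^{-1/2}$, whereas a Boolean function has drift at least its average sensitivity.

By Kato's inequality, a convex map increases drift by at most twice its Lipschitz constant. Layer norm with normalization factor $g$ has second derivatives of order $g^2$. Nevertheless, each of its coordinates is a difference of two convex functions that are $O(g)$-Lipschitz. The drift therefore grows only in proportion to the blowup.

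## 5 Exact PARITY Is More Expensive

Theorem 3 shows that PARITY needs blowup about $n^{3/2}$ on typical inputs. Requiring correct answers on rare inputs raises the exponent.

**Theorem 5 (Second Main Result).** *Let $2^{-n}\le\eta\le\frac13$, $0<\gamma\le1$ and $B\ge2$. Suppose that all but a fraction $\eta$ of the inputs satisfy both $\chi(x)T(x)\ge\gamma$ and $\mathrm{Blowup}(x)\le B$. Then*
$$
\frac{W\,B}{\gamma}\ \ge\ \frac{n^{3/2}\sqrt{\log(1/\eta)}}{C\,(\log n)^{3L+d}} .
$$
*In particular, a transformer with bounded parameters that computes PARITY with constant margin on all inputs has $\max_x\mathrm{Blowup}(x)\ge n^2/\mathrm{polylog}(n)$.*

The proof is in Appendix B. Drift can be defined for any stationary random walk on the cube, and we choose a walk adapted to the transformer. Under this walk, the direct effects of the flipped bits on the attention averages nearly cancel. If no such walk existed, duality would give a potential on the cube with too few possible gradients. An entropy inequality excludes this.

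The theorem depends on the architecture. Ardeshir et al. (2023) show that two-layer ReLU networks can save a factor $\sqrt n$ on exact PARITY by averaging over many signed sums of the input. In our normalization, this reduces $n^2$ to $n^{3/2}$. By Theorem 5, no choice of bounded positional encodings gives this saving to a transformer of fixed width and depth.

## 6 The Bounds Are Attained

The next two results are variants of the construction in Fact 2. Their proofs are in Appendix C. Both use $L=2$, $H=1$, $d=6$ and $\epsilon=0$, with $W$ and $R$ bounded by absolute constants.

**Theorem 6.** *Let $f$ be symmetric with change points $t_1<\dots<t_J$, where $J\ge1$. Let $\mathrm{dist}(x)$ be the distance from $\kappa(x)$ to $[t_1-\frac12,t_J+\frac12]$. There is a transformer with $A=0$ such that $T=f$ and*
$$\mathrm{Blowup}(x)=O\Big(\frac{nJ}{1+J\cdot\mathrm{dist}(x)}\Big).$$

To match Corollary 4, take $J\le\sqrt n$ consecutive change points around $n/2$, so that $as_n(f)=\Theta(J\sqrt n)$. Every value of $\kappa$ has probability $O(n^{-1/2})$. Hence
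$$\mathbb E[\mathrm{Blowup}^2]=O\Big(n^{-1/2}\Big(J\cdot n^2J^2+\sum_{t\ge1}\frac{n^2}{t^2}\Big)\Big)=O\big(as_n(f)^3\big).$$
The case $J=1$ includes MAJORITY.

To match Theorem 5, let $f$ equal PARITY when $|\kappa-n/2|\le\sqrt{n\log(2/\eta)/2}$, and extend it constantly on either side. By Hoeffding's inequality it errs on at most a fraction $\eta$ of the inputs. Its blowup is $O(n^{3/2}\sqrt{\log(1/\eta)})$ everywhere.

The exponential dependence of $C$ on $A$ is also necessary.

**Theorem 7.** *For every $a\ge0$, there is a transformer with $A\le a$ such that $T=\chi$ and $\mathrm{Blowup}(x)=O(n+n^2e^{-a})$ for all $x$.*

## 7 Implications

**Depth Does Not Reduce Blowup.** The lower bounds hold at every fixed depth, and two layers attain them. Further layers save at most logarithmic factors.

**Margins and the Choice of $\epsilon$.** If $\epsilon>0$, then $\mathrm{Blowup}\le(1+\epsilon^{-1/2})^L$. With fixed $\epsilon$ and bounded parameters, the worst-case margin on PARITY is therefore at most $\mathrm{polylog}(n)/n^2$. This matches the logit size in Fact 2. A constant margin requires $\epsilon\le n^{-4/L}\,\mathrm{polylog}(n)$.

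**Tradeoff between Weights and Blowup.** Hahn and Rofin observed that the parameter norm of trained PARITY models trades off against the logarithm of the blowup. For the attention norm, the optimal tradeoff has this form. Fix $d\ge6$, $L\ge2$, $H$, and sufficiently large bounds on $W$ and $R$. Let $B^*(a)$ be the least worst-case blowup of exact PARITY subject to $A\le a$. For $0\le a\le\log n$, Theorems 5 and 7 give
$$
2\log n-O(1+a+\log\log n)\ \le\ \log B^*(a)\ \le\ 2\log n-a+O(1).
$$
Value and MLP weights, in contrast, lower the bound of Theorem 5 only by the factor $W$.

**Width of Minima.** Theorem 6 of Hahn and Rofin assumes $d>12L$ and holds the perturbation size fixed as $n\to\infty$. Combining their perturbation argument with Theorem 3 gives a polynomial rate (Appendix D).

**Corollary 8.** *Fix an architecture with $d\ge2$, and let $0\le c<\frac{3}{2L}-\frac1{d-1}$. Let the parameters $\theta$ and the positional encodings be bounded uniformly in $n$. Let $\Delta$ perturb the parameters, but not the encodings, by independent centered Gaussians of standard deviation $n^{-c}$. Then*
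$$\liminf_{n\to\infty}\ \mathbb E_\Delta\mathbb E_x\big(T_{\theta+\Delta}(x)-\chi(x)\big)^2\ge1 .$$

## 8 Conclusion

Layer norm blowup is governed by a second-order property of the target function. Up to logarithms, its mean square is at least the cube of the average sensitivity, and PARITY with error $\eta$ needs blowup $n^{3/2}\sqrt{\log(1/\eta)}$. Two layers with uniform attention attain both bounds.

## Limitations

We have not optimized the logarithmic factors, and we do not claim that Corollary 4 is tight for sensitivities below $\sqrt n$. Our constant $C$ depends on the attention norm in every layer, whereas the constant of Hahn and Rofin omits the first. We treat encoders with ReLU MLPs. The results concern representation rather than training, and we report no experiments.

## Appendix A. Proof of Theorem 3 and Corollary 4

Fix the last bit $x_n$ and put $m=n-1$. We identify the remaining inputs with $\Omega=\{\pm1\}^m$. Only bits $i\le m$ are flipped.

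### A.1 Flows and Drift

A *flow* is a function $\omega:\Omega\times[m]\to[0,\infty)$ such that $\sum_i\omega(x,i)=\sum_i\omega(x^{\oplus i},i)$ for every $x$. Write $|\omega|=\sum_{x,i}\omega(x,i)$. For a vector-valued function $f$ on $\Omega$, define
$$
\mathcal Lf(x)=\sum_i\omega(x,i)\big(f(x^{\oplus i})-f(x)\big),\qquad D(f)=\sum_x\|\mathcal Lf(x)\|.
$$
The drift $D$ is a seminorm that vanishes on constants. The flow condition gives $\sum_x\mathcal Lf(x)=0$.

**Lemma 9.**

*(a) Let $\varphi$ be convex on a convex set containing the range of $f$, with a subgradient of norm at most $\Lambda$ at every point. Then $D(\varphi\circ f)\le2\Lambda D(f)$.*

*(b) Let $f$ take values in a convex set of vectors of norm at most $C$. Let $\psi$ have at most $d+1$ coordinates, with first and second derivatives bounded by $C$ on that set. Then $D(\psi\circ f)\le C\,D(f)$.*

*(c) For scalar $f$, we have $\sum_{x,i}\omega(x,i)(f(x^{\oplus i})-f(x))^2\le2\max|f|\cdot D(f)$.*

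*Proof.* (a) This is Kato's argument. Convexity gives $\mathcal L(\varphi\circ f)(x)\ge-\Lambda\|\mathcal Lf(x)\|$. The left side sums to zero over $x$, so its $\ell^1$ norm is twice that of its negative part.

(b) Write each coordinate as $(\psi_l(z)+C\|z\|^2)-C\|z\|^2$ and apply (a) to both terms.

(c) The left side equals $\sum_x(\mathcal L(f^2)-2f\mathcal Lf)=-2\sum_xf\mathcal Lf$. ∎

### A.2 Impact of Layer Norm on Drift

**Lemma 10.** *For every $g\ge1$, there is a map $\mathrm{LN}_g:\mathbb R^d\to\mathbb R^d$ with the following properties. It agrees with layer norm wherever $r(Y)\ge1/g$. Its values have norm at most $\sqrt d$, and it is $Cg$-Lipschitz. For every $f:\Omega\to\mathbb R^d$,*
$$D(\mathrm{LN}_g\circ f)\le Cg\,D(f).$$

*Proof.* Let $\nu(t)=t^{-1/2}$ for $t\ge1$, and $\nu(t)=1+\frac12(1-t)+\frac38(1-t)^2$ for $0\le t<1$. Then $\nu$ is twice continuously differentiable, $\nu(t)\le t^{-1/2}$, and $|\nu^{(j)}(t)|\le C(1+t)^{-1/2-j}$ for $j=0,1,2$. Define
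$$\mathrm{LN}_g(Y)=\psi(gPY),\qquad\psi(z)=z\,\nu\big(\|z\|^2/d+g^2\epsilon\big).$$
The agreement with layer norm and the norm bound follow at once.

Put $t=\|z\|^2/d+g^2\epsilon$. The Jacobian of $\psi$ is bounded by $C$. The Hessian of each coordinate $\psi_l$ has norm at most
$$C\big(\|z\|\,|\nu'(t)|+\|z\|^3|\nu''(t)|\big)\le\frac{C}{1+\|z\|^2}.$$
Now let $\Theta(z)=\sum_{l=1}^d\int_0^{z_l}\arctan(v)\,dv$. Its gradient has norm at most $\pi\sqrt d/2$. Its Hessian is diagonal, with entries $1/(1+z_l^2)\ge1/(1+\|z\|^2)$. Hence $\psi_l+C\Theta$ and $C\Theta$ are both convex and $C$-Lipschitz on all of $\mathbb R^d$. Apply Lemma 9(a) to $gPf$. ∎

### A.3 The Capped Transformer

Fix a *profile* $g=(g_1,\dots,g_L)$ with all $g_k\ge1$. Put $\Gamma_k=\prod_{l\le k}g_lW_l$ and $\Gamma_0=1$. The *capped transformer* uses $\mathrm{LN}_{g_k}$ in layer $k$.

To separate a position's own bit from the rest of the input, we introduce $2n$ *probes* $u=(j,\pm)$. A probe starts from the constant $\tilde y_u^{(0)}=e(\pm1)+p_j$ and attends to the $n$ actual tokens, which are the probes $(j,x_j)$. Formally, let
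$$
G_{k,h}(y,y')=\exp(y'^TK_{k,h}^TQ_{k,h}y)\,(y',1)\in\mathbb R^{d+1},\qquad
U_{k,h}(y;x)=\frac1n\sum_{j=1}^nG_{k,h}\big(y,\tilde y^{(k-1)}_{j,x_j}(x)\big).
$$
Let $\pi$ divide the first $d$ coordinates of a vector by the last. Define
$$
\tilde Y_u^{(k)}=f_k^{MLP}\Big(\tilde y_u^{(k-1)}+\sum_hV_{k,h}\,\pi\big(U_{k,h}(\tilde y_u^{(k-1)};x)\big)\Big),\qquad\tilde y_u^{(k)}=\mathrm{LN}_{g_k}(\tilde Y_u^{(k)}).
$$
The capped output is $\tilde T=v_{out}^T\tilde y^{(L)}_{n,x_n}$. We also define an *alarm* that detects when a probe approaches the cap:
$$q_u^{(k)}=\mathrm{ReLU}\big(3-g_k\,r(\tilde Y_u^{(k)})\big)\in[0,3],\qquad q_u^{(0)}=0.$$

All activations $y$ and $\tilde y$ lie in the ball of radius $R$. All values of $U_{k,h}$ lie in the convex set where the norm is at most $2Re^{AR^2}$ and the last coordinate is at least $e^{-AR^2}$. On these sets, $G_{k,h}$ and $\pi$ have first and second derivatives bounded by $C$.

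**Lemma 11.** *Given inputs $x,x'$, let $\xi_k$ be the largest change in any $\tilde y_u^{(k)}$ or $q_u^{(k)}$ between them. Let $\zeta_k=\max_h\sup_{\|y\|\le R}\|U_{k,h}(y;x)-U_{k,h}(y;x')\|$. Then $\xi_0=0$ and*
$$\xi_k\le Cg_kW_k(\xi_{k-1}+\zeta_k).$$
*If $x'=x^{\oplus i}$, then $\xi_k\le C\Gamma_k/n$.*

*Proof.* The recursion follows by multiplying the Lipschitz constants of the maps above. If $x'=x^{\oplus i}$, one summand of $U_{k,h}$ changes by at most $C$ and each other summand by at most $C\xi_{k-1}$. So $\zeta_k\le C(\xi_{k-1}+1/n)$, and the last claim follows by induction. ∎

### A.4 Layerwise Bounds on Drift

A *test field of level $k$* is a map $b:\Omega\to\mathbb R^m$ of one of two kinds:

1. For some $k<L$, head $h$ and probe $u$, the entry $b_j$ is a fixed coordinate of
$$G_{k+1,h}(\tilde y_u^{(k)},\tilde y^{(k)}_{j,+})-G_{k+1,h}(\tilde y_u^{(k)},\tilde y^{(k)}_{j,-}).$$
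2. The entry $b_j$ is $q^{(k)}_{j,+}-q^{(k)}_{j,-}$.

By Lemma 11, every test field of level $k$ satisfies
$$|b_j(x)|\le C,\qquad|b_j(x)-b_j(x^{\oplus i})|\le C\Gamma_k/n.\tag{1}$$
Call a flow *$\delta$-balanced for $g$* if $|\omega|\le n\delta$ and, for every $k$ and every test field $b$ of level $k$,
$$\sum_x\Big|\sum_j\omega(x,j)\,x_j\,b_j(x)\Big|\le\Gamma_k\delta .\tag{2}$$
Combining (1) and (2), a balanced flow also satisfies
$$\sum_x\Big|\sum_j\omega(x,j)\,x_j\,b_j(x^{\oplus j})\Big|\le C\Gamma_k\delta .\tag{3}$$

**Lemma 12.** *Under a $\delta$-balanced flow, $D(\tilde y_u^{(k)})$ and $D(q_u^{(k)})$ are at most $C\Gamma_k\delta/n$ for all $u$ and $k$.*

*Proof.* Both vanish at $k=0$. Assume the claim for $k-1$, and fix $u$ and $h$. Abbreviate
$$G_{j,\pm}(x)=G_{k,h}\big(\tilde y_u^{(k-1)}(x),\tilde y_{j,\pm}^{(k-1)}(x)\big),\qquad U(x)=\frac1n\sum_{j=1}^nG_{j,x_j}(x).$$
Then
$$
U(x^{\oplus i})-U(x)=\frac1n\sum_{j=1}^n\big(G_{j,x_j}(x^{\oplus i})-G_{j,x_j}(x)\big)-\frac{x_i}n\,(G_{i,+}-G_{i,-})(x^{\oplus i}).
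$$
Multiply by $\omega(x,i)$, sum over $i$, take norms, and sum over $x$. The last term is controlled coordinatewise by (3). This gives
$$
D(U)\le\frac1n\sum_j\big(D(G_{j,+})+D(G_{j,-})\big)+\frac{C\Gamma_{k-1}\delta}n\le\frac{C\Gamma_{k-1}\delta}n,
$$
where the second step uses Lemma 9(b) and the induction hypothesis.

Next apply Lemma 9(b) to $\pi$ and Lemma 9(a) to each ReLU unit. We obtain $D(\tilde Y_u^{(k)})\le CW_k\Gamma_{k-1}\delta/n$. Lemma 10 now bounds $D(\tilde y_u^{(k)})$. Since $r$ is convex and $1$-Lipschitz, two applications of Lemma 9(a) bound $D(q_u^{(k)})$. ∎

### A.5 Removing the Cap

Let $X_g=\{x\in\Omega:3\tau^{(k)}(x)\le g_k\text{ for all }k\}$. On $X_g$, induction over the layers shows that the actual tokens have the same activations in the capped and original transformers, and that their alarms are zero. At a neighbor of $X_g$ the two transformers may differ. The alarms bound this difference.

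**Lemma 13.** *Let $\gamma>0$, and let $f$ be $T/\gamma$ clipped to $[-1,1]$. If $\omega$ is $\delta$-balanced for $g$, then*
$$\sum_{x\in X_g}\sum_i\omega(x,i)\big(f(x^{\oplus i})-f(x)\big)^2\le\frac{C\Gamma_L\delta}{\gamma n}.$$

*Proof.* Write $\langle\cdot\rangle$ for the $\omega$-weighted sum over $x\in X_g$ and $i\le m$, and put $x'=x^{\oplus i}$. Define
$$e_j^{(k)}=\big\|y_j^{(k)}(x')-\tilde y^{(k)}_{j,x'_j}(x')\big\|,\qquad I_j^{(k)}=\mathbf 1\big\{q^{(k)}_{j,x'_j}(x')\ge1\big\}.$$
Let $\bar e^{(k)}$ and $\bar I^{(k)}$ be their averages over $j\in[n]$. We have $e_j^{(0)}=0$.

**Step 1: Propagating the error.** We claim that
$$e_j^{(k)}\le Cg_kW_k\big(e_j^{(k-1)}+\bar e^{(k-1)}\big)+2\sqrt d\,I_j^{(k)}.\tag{4}$$
Let $Y$ and $\tilde Y$ be the original and capped inputs to layer norm at position $j$ on $x'$. Then $\|Y-\tilde Y\|\le CW_k(e_j^{(k-1)}+\bar e^{(k-1)})$. There are three cases.

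- If $r(Y)\ge1/g_k$, layer norm equals $\mathrm{LN}_{g_k}$ at $Y$. The Lipschitz bound of Lemma 10 gives (4).
- If $r(Y)<1/g_k$ and $r(\tilde Y)\ge2/g_k$, then $g_k\|Y-\tilde Y\|\ge1$. Now (4) follows from $e_j^{(k)}\le2\sqrt d$.
- Otherwise $r(\tilde Y)<2/g_k$, so $I_j^{(k)}=1$, and (4) again follows from $e_j^{(k)}\le2\sqrt d$.

**Step 2: Counting alarms.** If $j\ne i$, the alarm of the probe $(j,x_j)$ is zero at $x$. Hence
$$I_j^{(k)}\le\sum_\pm\big(q^{(k)}_{j,\pm}(x')-q^{(k)}_{j,\pm}(x)\big)^2.$$
By Lemmas 9(c) and 12, the pairs with $i\ne j$ contribute at most $C\Gamma_k\delta/n$ to $\langle I_j^{(k)}\rangle$. For $j=n$ there are no other pairs.

For $j=i$, let $b$ be the alarm test field of level $k$. Since $q^{(k)}_{i,x_i}(x)=0$, Lemma 11 gives
$$I_i^{(k)}\le q^{(k)}_{i,-x_i}(x')\le q^{(k)}_{i,-x_i}(x)+\frac{C\Gamma_k}n=-x_ib_i(x)+\frac{C\Gamma_k}n .$$
By (2) and $|\omega|\le n\delta$, these terms have total weighted sum at most $C\Gamma_k\delta$. They enter $\bar I^{(k)}$ with a factor $1/n$. Thus $\langle\bar I^{(k)}\rangle$ and $\langle I_n^{(k)}\rangle$ are both at most $C\Gamma_k\delta/n$.

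**Step 3: The output.** Induction in (4) now bounds $\langle\bar e^{(k)}\rangle$ and $\langle e_n^{(k)}\rangle$ by $C\Gamma_k\delta/n$. Let $\tilde f$ be $\tilde T/\gamma$ clipped to $[-1,1]$. Clipping is a difference of two ReLUs plus a constant, so $D(\tilde f)\le C\Gamma_L\delta/(\gamma n)$. Since $f(x)=\tilde f(x)$ on $X_g$,
$$(f(x')-f(x))^2\le2(\tilde f(x')-\tilde f(x))^2+4Re_n^{(L)}/\gamma .$$
Apply $\langle\cdot\rangle$ and Lemma 9(c). ∎

For $B\ge2$, let $\mathcal G_B$ consist of the profiles $g_k=3\cdot2^{t_k}$ with integers $t_k\ge0$ and $\sum_kt_k\le\log_2B+L$. Rounding each $\tau^{(k)}(x)$ up to a power of two shows that the sets $X_g$, $g\in\mathcal G_B$, cover $\{x:\mathrm{Blowup}(x)\le B\}$. Moreover,
$$|\mathcal G_B|\le C(\log B)^L,\qquad\sum_{g\in\mathcal G_B}\prod_kg_k\le CB(\log B)^{L-1}.$$
So if $\omega$ is $\delta$-balanced for every $g\in\mathcal G_B$, Lemma 13 gives
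$$
\boxed{\ \sum_{x:\,\mathrm{Blowup}(x)\le B}\ \sum_i\omega(x,i)\big(f(x^{\oplus i})-f(x)\big)^2\le\frac{C\,WB(\log B)^{L-1}\,\delta}{\gamma n}\ }\tag{5}
$$

### A.6 Deriving the Sensitivity Bounds

**Lemma 14.** *The uniform flow $\omega\equiv2^{-m}$ is $C\sqrt n$-balanced for every profile.*

*Proof.* We have $|\omega|=m$. For a test field $b$ of level $k$, put $\bar b_j(x)=\frac12(b_j(x)+b_j(x^{\oplus j}))$, which does not depend on $x_j$. By (1), replacing $b$ by $\bar b$ changes $\sum_jx_jb_j$ by at most $C\Gamma_k$.

For $i\ne j$, write $\bar b_i=\alpha+x_j\beta$ and $\bar b_j=\alpha'+x_i\beta'$, where the four coefficients depend on neither $x_i$ nor $x_j$. Then $\mathbb E[x_ix_j\bar b_i\bar b_j]=\mathbb E[\beta\beta']\le(C\Gamma_k/n)^2$ by (1). Therefore $\mathbb E(\sum_jx_j\bar b_j)^2\le C(n+\Gamma_k^2)$, and $\mathbb E|\sum_jx_jb_j|\le C\Gamma_k\sqrt n$. ∎

*Proof of Theorem 3.* Since $|T|\le R^2$, the choice $\gamma=R^2$ makes the clipping inactive. Apply (5) to the uniform flow and average over the two values of $x_n$. Flipping bit $n$ contributes at most $R^4$ to $s(x,T)$. ∎

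*Proof of Corollary 4.* Let $C_1$ be the constant of Theorem 3, enlarged so that $s(x,T)\le C_1n$ for all $x$. Put $\alpha=as_n(T)$. If $\alpha\le4C_1$, the claim follows from $W\cdot\mathrm{Blowup}\ge1$. Otherwise set
$$B=\frac{\alpha\sqrt n}{4C_1W(2\log n)^{L-1}}\le n^2 .$$
If $B\ge2$, Theorem 3 shows that the inputs with blowup at most $B$ contribute at most $\alpha/2$ to the average sensitivity. Hence $\Pr[\mathrm{Blowup}>B]\ge\alpha/(2C_1n)$. If $B<2$, then $\mathrm{Blowup}\ge B/2$ everywhere. In both cases $\mathbb E[\mathrm{Blowup}^2]\ge B^2\alpha/(4C_1n)$, which is the claim. ∎

## Appendix B. Proof of Theorem 5

### B.1 Constructing a Better Flow

The next lemma is independent of transformers. Its entropy step is modeled on Austin's (2019) analysis of Gibbs measures whose gradients have low complexity.

**Lemma 15.** *Let $X\subseteq\Omega$ omit at most a fraction $\eta$ of $\Omega$, where $e^{-4m}\le\eta\le18^{-4}$. Call $(x,i)$ good if both $x$ and $x^{\oplus i}$ lie in $X$. For each $x$, let $\mathcal B(x)\subseteq[-1,1]^m$ be nonempty, compact, convex and symmetric about $0$. Suppose that some $\mathcal N\subseteq[-1,1]^m$ with $|\mathcal N|\le e^S$, $S\ge1$, approximates every vector in $\bigcup_x\mathcal B(x)$ within $1/m$ in the maximum norm.*

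*Then there is a flow with total weight $1$ on good pairs such that*
$$
\mathrm{cost}(\omega):=\sum_x\max_{b\in\mathcal B(x)}\sum_i\omega(x,i)x_ib_i+\frac{|\omega|}m\ \le\ \frac{48\,S}{\sqrt{m\log(1/\eta)}} .
$$

*Proof.* Let $\delta^*$ be the least cost of a flow with weight $1$ on good pairs. Such flows exist because some edge is good. The minimum is attained because $\mathrm{cost}(\omega)\ge|\omega|/m$.

**Step 1: Duality.** By homogeneity, every flow costs at least $\delta^*$ times its weight on good pairs. Apply the minimax theorem to the flows with $|\omega|=1$ and the set $\prod_x\mathcal B(x)$. It yields vectors $b^*(x)\in\mathcal B(x)$ such that the arc weights
$$c(x,i)=x_ib_i^*(x)+1/m-\delta^*\mathbf 1\{(x,i)\text{ good}\}$$
satisfy $\sum_{x,i}\omega(x,i)c(x,i)\ge0$ for every flow.

Directed cycles are flows, so no cycle has negative weight. Let $\Phi(x)$ be the least weight of a walk starting at $x$. Then
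$$\Phi(x)-\Phi(x^{\oplus i})\le c(x,i).\tag{6}$$
In particular, $|\Phi(x)-\Phi(x^{\oplus i})|\le2$.

**Step 2: A tilted measure.** Put $\beta=\sqrt{\log(1/\eta)/(4m)}\le1$, and let $\mu(x)\propto e^{\beta\Phi(x)}$. Under the uniform distribution, the bounded differences inequality (McDiarmid, 1989) gives $\mathbb Ee^{t(\Phi-\mathbb E\Phi)}\le e^{t^2m/2}$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mu(\Omega\setminus X)\le\sqrt\eta\;\frac{(\mathbb Ee^{2\beta\Phi})^{1/2}}{\mathbb Ee^{\beta\Phi}}\le\sqrt\eta\,e^{\beta^2m}=\eta^{1/4}\le\frac1{18}.$$
The masses of neighboring points differ by a factor of at most $e^2<8$. So for each $i$, the pair $(x,i)$ is good with $\mu$-probability at least $1-\frac9{18}=\frac12$.

**Step 3: Entropy.** Let $\hat b(x)\in\mathcal N$ approximate $b^*(x)$. The function $\ell(t)=\log(1+e^t)$ is increasing and $1$-Lipschitz, and $\ell'\ge\frac14$ on $[-1,\infty)$. By (6),
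$$
-\log\mu(x_i\mid x_{-i})=\ell\big(\beta(\Phi(x^{\oplus i})-\Phi(x))\big)\ge\ell(-\beta x_i\hat b_i(x))+\frac{\beta\delta^*}4\mathbf 1\{(x,i)\text{ good}\}-\frac{2\beta}m .
$$
Sum over $i$ and take expectations under $\mu$. By the chain rule, the conditional entropies on the left sum to at most the entropy $\mathrm{Ent}(\mu)$. Hence
$$\mathrm{Ent}(\mu)\ge\mathbb E_\mu\sum_i\ell(-\beta x_i\hat b_i(x))+\frac{\beta\delta^*m}8-2\beta .\tag{7}$$

For each fixed $b\in\mathcal N$, the function $p_b(x)=\exp(-\sum_i\ell(-\beta x_ib_i))$ is a product probability distribution on $\Omega$. Let $p$ be the average of these distributions. Then $p(x)\ge e^{-S}p_{\hat b(x)}(x)$, and Gibbs' inequality gives
$$\mathrm{Ent}(\mu)\le\mathbb E_\mu[-\log p(x)]\le S+\mathbb E_\mu\sum_i\ell(-\beta x_i\hat b_i(x)).\tag{8}$$
Comparing (7) and (8) yields $\delta^*\le8(S+2)/(\beta m)\le24S/(\beta m)$, as claimed. ∎

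### B.2 Test Fields Have Low Complexity

Put $M=AR+1$. On the ball of radius $R$ in $\mathbb R^d$, consider the class of power series
$$\mathcal F=\Big\{y\mapsto\sum_\alpha c_\alpha y^\alpha:\ |c_\alpha|\le M^{|\alpha|}/\alpha!\Big\},$$
where $\alpha$ ranges over multi-indices. This class is convex, symmetric and compact in the supremum norm. Its members are bounded by $C$ and are $C$-Lipschitz. The covering estimate below is the standard one for analytic functions (Kolmogorov and Tikhomirov, 1959).

**Lemma 16.** *For $\|y\|\le R$ and every $x$, all coordinates of $G_{k,h}(y,\cdot)$ and of $U_{k,h}(\cdot\,;x)/R$ lie in $\mathcal F$. For $\zeta\le\frac13$, the class $\mathcal F$ can be partitioned into at most $\exp(C\log^{d+1}(1/\zeta))$ cells of diameter at most $\zeta$.*

*Proof.* Let $\|v\|\le M-1$. The coefficients of $e^{\langle v,y\rangle}$ are at most $(M-1)^{|\alpha|}/\alpha!$ in absolute value. Those of $y_le^{\langle v,y\rangle}$ are at most $|\alpha|(M-1)^{|\alpha|-1}/\alpha!\le M^{|\alpha|}/\alpha!$. Convexity and symmetry of $\mathcal F$ then give the first claim.

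The terms of degree above $t_0$ contribute at most $\sum_{t>t_0}(dMR)^t/t!\le e^{-t_0}e^{edMR}$. This is at most $\zeta/4$ for some $t_0\le C\log(1/\zeta)$. There are at most $(t_0+1)^d$ remaining coefficients. Record each normalized coefficient $c_\alpha\alpha!/M^{|\alpha|}\in[-1,1]$ to precision $\zeta e^{-dMR}/2$. Functions with the same record differ by at most $\zeta$. ∎

### B.3 Completing the Proof

Since $\log(1/\eta)\le n$, we may assume $WB\le n^2$. Choose $x_n$ so that the set $X\subseteq\Omega$ of inputs satisfying both hypotheses omits at most a fraction $\eta$ of $\Omega$. The clipped output $f$ equals $\chi$ on $X$, so it changes by $2$ across every good pair.

If $\eta>18^{-4}$, use the uniform flow. Its weight on good pairs is at least $m(1-2\eta)\ge m/3$. Then (5) and Lemma 14 give $WB/\gamma\ge n^{3/2}/(C(\log n)^{L-1})$, which suffices.

Now let $\eta\le18^{-4}$, and put $K=|\mathcal G_B|\le C(\log n)^L$. Let $\mathcal B(x)$ consist of all vectors
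$$
b_j=\frac1{C_0K}\sum_{g\in\mathcal G_B}\sum_{k=0}^L\Big[F_{g,k}(\tilde y_{j,+}^{(k)})-F_{g,k}(\tilde y_{j,-}^{(k)})+t_{g,k}\big(q_{j,+}^{(k)}-q_{j,-}^{(k)}\big)\Big]
$$
with $F_{g,k}\in\mathcal F$ and $t_{g,k}\in[-1,1]$. In each summand, the probes are those of profile $g$ on input $x$. The constant $C_0\le C$ is chosen so that $|b_j|\le1$. The set $\mathcal B(x)$ is compact, convex and symmetric. By Lemma 16, it contains $b(x)/(C_0K)$ for every test field $b$ of every profile in $\mathcal G_B$.

Label each such vector by three pieces of data:

- the cells of all the functions $F_{g,k}$;
- all the numbers $t_{g,k}$, to precision $\zeta$;
- the cells of all coordinates of $U_{k,h}(\cdot\,;x)/R$, for all $g$, $k$ and $h$.

For all these profiles, $\Gamma_L\le Cn^2$. By Lemma 11, two vectors with the same label differ by at most $Cn^2\zeta$ in each entry, even if they come from different inputs. Take $\zeta=1/(Cn^3)$ and keep one vector per label. This gives a set $\mathcal N$ as in Lemma 15, with $S\le CK(\log n)^{d+1}$.

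Since $\eta\ge2^{-n}\ge e^{-4m}$, Lemma 15 applies. Its flow is $\delta$-balanced for every $g\in\mathcal G_B$, with
$$\delta=C_0K\cdot\mathrm{cost}(\omega)\le\frac{C(\log n)^{2L+d+1}}{\sqrt{n\log(1/\eta)}} .$$
The left side of (5) is at least $4$ for this flow. Rearranging (5) proves the theorem. ∎

## Appendix C. Constructions

Because $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$, an MLP can cancel its skip connection and output any one-hidden-layer ReLU network.

In both constructions, $y_i^{(0)}=(\mathbf 1\{x_i=-1\},\alpha_i,\beta_i,0,0,0)$, and uniform attention in the first layer writes $\kappa/n$ into the fourth coordinate. The first layer outputs vectors whose first two coordinates sum to zero. The second attention layer adds a scalar to the first coordinate, and the second MLP recovers this scalar as the sum of the first two coordinates. It adds a bias to obtain a number $z$, and outputs $z\cdot(1,-1,1,-1,1,-1)$. With $v_{out}$ the first basis vector, we get
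$$T=\mathrm{sign}(z),\qquad\tau^{(2)}=1+1/|z|.$$
Padding with zero coordinates, with the constants rescaled accordingly, and appending identity layers extends both constructions to larger $d$ and $L$.

*Proof of Theorem 6.* Put $f_j=f(t_j+\frac12)$ and $\bar f=(f(0)+f(n))/2$. Then
$$f(\kappa)=\bar f+\sum_jf_j\,\mathrm{sign}(\kappa-t_j).$$
Assign $\lfloor n/J\rfloor$ positions to each $j$, and give them $(\alpha_i,\beta_i)=\big((t_j-f_j/2)/n,\ (t_j+f_j/2)/n\big)$. Give the remaining positions $\alpha_i=\beta_i=0$. The first MLP computes
$$v_i=\mathrm{ReLU}(\kappa/n-\alpha_i)-\mathrm{ReLU}(\kappa/n-\beta_i)-(\beta_i-\alpha_i)/2 .$$
This equals $f_j\,\mathrm{sign}(\kappa-t_j)/(2n)$ at positions assigned to $j$, and $0$ at unassigned positions. The MLP also computes
$$o=f(n)\,\mathrm{ReLU}\Big(\frac{\kappa-t_J-1/2}n\Big)+f(0)\,\mathrm{ReLU}\Big(\frac{t_1-1/2-\kappa}n\Big)=\frac{f(\kappa)\,\mathrm{dist}(x)}n ,$$
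and outputs $(1,-1,v_i,-v_i,o,-o)$.

All normalization factors in this layer lie in $[1,\sqrt3]$. The assigned positions share one factor $N(x)$, which equals a constant $N_0$ when $\mathrm{dist}(x)=0$. Let $\bar N(x)$ be the average factor over all positions.

The second layer uniformly averages the sum of coordinates 3 and 5. Put $\lambda=\lfloor n/J\rfloor/(2n^2)\ge1/(4nJ)$, and use the bias $N_0\lambda\bar f$. Then
$$z=N(x)\,\lambda\,(f(\kappa)-\bar f)+N_0\lambda\bar f+\bar N(x)\,o .$$
If $\mathrm{dist}(x)=0$, this equals $N_0\lambda f(\kappa)$. Otherwise $f(\kappa)$ is $f(0)$ or $f(n)$, so $\bar f$ is $0$ or $f(\kappa)$. In all cases $f(\kappa)\,z\ge\lambda+\mathrm{dist}(x)/n$. This gives both $T=f$ and the stated blowup. ∎

*Proof of Theorem 7.* Let $(\alpha_i,\beta_i)=(i/n,2)$ for even $i$, and $(2,i/n)$ for odd $i$. Put
$$I_i^+=\mathbf 1\{\kappa/n=\alpha_i\},\qquad I_i^-=\mathbf 1\{\kappa/n=\beta_i\},\qquad I_i=I_i^++I_i^-=\mathbf 1\{\kappa=i\}.$$
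On multiples $t$ of $1/n$, we have $\mathrm{ReLU}(t+\frac1n)-2\,\mathrm{ReLU}(t)+\mathrm{ReLU}(t-\frac1n)=\mathbf 1\{t=0\}/n$. So the first MLP can output
$$\tfrac1n\,(I_i^+,-I_i^+,I_i^-,-I_i^-,1-I_i,I_i-1).$$
Every normalization factor in this layer equals $\sqrt3\,n$.

In the second layer, use the logits $\frac a3(y_{j,1}+y_{j,3})(y_{i,1}+y_{i,3}+y_{i,5})=aI_j$. Their key–query matrix has norm $a\sqrt6/3\le a$. Use the values $I_j^+-I_j^-$, and put $\lambda=e^a/(e^a+n-1)$. The head returns $(-1)^\kappa\lambda$ if $\kappa\ge1$, and $0$ if $\kappa=0$. With the bias $\lambda/2$, we get $\chi(x)\,z\ge\lambda/2$ for all $x$. Hence $T=\chi$ and
$$\mathrm{Blowup}\le(1+\sqrt3\,n)(1+2/\lambda)=O(n+n^2e^{-a}).\qquad∎$$

## Appendix D. Proof of Corollary 8

Put $\rho=n^{-c}$, and fix $x$, a layer $k$ and a position $i$. Condition on all perturbations except that of the output bias of $f_k^{MLP}$. Then $PY_i^{(k)}$ is a Gaussian with covariance $\rho^2I$ on a space of dimension $d-1$. Therefore
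$$\Pr[r(Y_i^{(k)})\le t]=O\big((t/\rho)^{d-1}\big).$$
Take $t=\rho\,n^{-1/(d-1)}/\log n$ and a union bound over the $nL$ applications of layer norm. With probability $1-o(1)$ over $(x,\Delta)$, the blowup is at most $B=(1+1/t)^L$. By the assumption on $c$, we have $B=O(n^{3/2-c'})$ for some $c'>0$.

Theorem 3 gives
$$\frac{as_n(T_{\theta+\Delta})}n\le C\Big(\frac1n+\frac{WB(\log B)^{L-1}}{n^{3/2}}+\Pr_x[\mathrm{Blowup}(x)>B]\Big).$$
Here $C$ and $W$ are evaluated at $\theta+\Delta$ and are bounded in probability. So the left side tends to zero in probability.

The Fourier formula for average sensitivity gives $n\,\mathbb E_x[T\chi]^2\le as_n(T)$ for every $T$. Hence
$$\mathbb E_x(T_{\theta+\Delta}-\chi)^2\ge1-2\sqrt{as_n(T_{\theta+\Delta})/n}.$$
The left side is nonnegative and the right side tends to $1$ in probability, which proves the claim. ∎
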